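\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\eu}{\mathrm{e}}

\title{A Short Analysis of Mini-batch Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Sch24} showed that the greedy algorithm for a sum of monotone submodular functions, $F=\sum_{i=1}^N f^i$, nearly keeps its approximation ratio when each step sees only a small random \emph{mini-batch} of the summands. We give a short, self-contained proof of this theorem.

The proof follows one quantity: the sum $W$, over all steps, of the best marginal gain available at that step. Whatever elements are chosen, $W$ satisfies the classical greedy guarantees with no error term. One application of the Chernoff bound then shows that the algorithm collects a $1-\eps$ fraction of $W$. This step is the same for both constraints, for bounded and unbounded curvature, and for weighted and uniform sampling. We recover all of the original query bounds, and save a factor of $p$ for $p$-systems with unbounded curvature.
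\end{abstract}

\section{Introduction}
A submodular function describes a selection task in which an item becomes less useful as more items are selected. For instance, a new bus stop helps fewer people when the town already has many stops. Formally, let $E$ be a ground set of size $n$, and for $F:2^E\to\mathbb{R}^+$ write $F_T(e)=F(T+e)-F(T)$ and $F(e)=F(\{e\})$. The function is \emph{monotone submodular} if $F_T(e)\ge F_{T'}(e)\ge0$ for all $T\subseteq T'\subseteq E$ and $e\in E$.

\paragraph{Decomposable submodular functions}
Throughout, $F=\sum_{i=1}^N f^i$, where every $f^i$ is monotone submodular and $f^i(\emptyset)=0$.\footnote{Otherwise subtract $f^i(\emptyset)$ from $f^i$. Marginal gains do not change, and an approximation ratio remains valid when the non-negative constants are added back.} In the example, $f^i$ is the benefit to the $i$-th resident. One oracle call evaluates one $f^i$ on one set. We say that $F$ has \emph{curvature at most $c$} if $F_T(e)\ge(1-c)F(e)$ whenever $e\notin T$. This always holds with $c=1$, in which case we read $1/(1-c)$ as $\infty$.

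\paragraph{The greedy algorithm}
We maximize $F$ over a non-empty family of \emph{feasible} sets that is closed under taking subsets. Let $S^*$ be an optimal solution, and let $k\le n$ bound the size of every feasible set. Under a \emph{cardinality constraint}, all sets of size at most $k$ are feasible. The family is a \emph{$p$-system} if, for every $U\subseteq E$, each feasible subset of $U$ is at most $p$ times as large as each inclusion-maximal feasible subset of $U$. Repeatedly adding the best available element gives the ratios $1-1/\eu$ and $1/(1+p)$, respectively \citep{NWF78,FNW78}, and takes $O(Nnk)$ oracle calls.

\paragraph{Weighted mini-batch}
To make the steps cheap when $N$ is large, \citet{Sch24} runs each of them on a fresh weighted sample of the summands. The main theorem of that paper (Theorem~4 there) says that after $O(nN)$ calls of preprocessing, a number of calls independent of $N$ suffices for nearly the same ratios.

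Its proof treats relative and additive estimation errors separately. Together with the two constraints, this calls for four analyses of an inexact greedy algorithm. Two are cited, and two are proved, one of them by inductively constructing a partition of $S^*$. The concentration argument is in turn split into three cases. Our proof needs neither notion of approximate oracle, no partition, and no case split in the concentration argument.

\paragraph{Beyond worst-case analysis}
The same paper analyzes uniform sampling, which needs no preprocessing, under two models of random input. In both, all values $f^i(e)$ lie in $[0,1]$, there are parameters $\phi\in(0,1]$ and $d\in[N]$, and $N\ge C\frac d\phi\log(nd)$ for a large enough constant $C$. Call an element $e$ \emph{smoothed} if $f^1(e),\dots,f^N(e)$ each have mean at least $\phi$ and have dependency at most $d$. By the latter we mean that there is a graph on $[N]$ of maximum degree at most $d$ in which pairwise non-adjacent vertices index mutually independent variables.

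\paragraph{Model 1} All elements are smoothed.

\paragraph{Model 2} Some element $e^*$, with $\{e^*\}$ feasible, is smoothed.\footnote{Feasibility is implicit in \citet{Sch24}, whose proof uses $F(S^*)\ge F(e^*)$.}

\medskip\noindent
The results for both models follow from the same argument, and appear in Section~\ref{sec:smoothed}.

\subsection{The mini-batch algorithm}
We analyze the algorithm of \citet{Sch24} without changing it (Algorithm~\ref{alg}). \emph{Weighted} sampling uses $p_i=\max_{e:F(e)>0}f^i(e)/F(e)$, following \citet{KK24}. \emph{Uniform} sampling uses $p_i=1/N$.

\begin{algorithm}[ht]
\DontPrintSemicolon
$S_1\gets\emptyset$, and $\alpha_i\gets\min\{1,\alpha p_i\}$ for all $i\in[N]$\;
\For{$j=1,2,\dots$}{
 $A_j\gets\{e\in E\setminus S_j : S_j+e\text{ is feasible}\}$\;
 \lIf{$A_j=\emptyset$}{return $S_j$}
 Independently for each $i$, set $w_i\gets1/\alpha_i$ with probability $\alpha_i$, and $w_i\gets0$ otherwise\;
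 Choose $e_j\in A_j$ maximizing $\hat F^j_{S_j}(e)=\sum_i w_if^i_{S_j}(e)$\;
 $S_{j+1}\gets S_j+e_j$\;
}
\caption{Mini-batch greedy with batch parameter $\alpha$}\label{alg}
\end{algorithm}

\paragraph{Theoretical results}
Table~\ref{tab} lists the original bounds next to the ones proved here.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{Weighted} & \multicolumn{2}{c|}{Uniform}\\
\cline{2-5}
 & Original & Here & Original & Here\\
\hline
Cardinality & $k^2n^2$ & $k^2n^2$ & $k^2n/\phi$ & $k^2n/\phi$\\
\hline
$p$-system & $pk^2n^2$ & $k^2n^2$ & $pk^2n/\phi$ & $k^2n/\phi$\\
\hline
Either, curvature $c<1$ & $\frac{kn^2}{1-c}$ & $\frac{kn^2}{1-c}$ & $\frac{kn}{(1-c)\phi}$ & $\frac{kn}{(1-c)\phi}$\\
\hline
\end{tabular}
\caption{Expected oracle calls during execution, omitting a common factor $O(\eps^{-2}\log n)$. For uniform sampling, the first two rows hold under either model and the last under Model 1.}
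\label{tab}
\end{table}

\paragraph{The best available gains}
A \emph{run} is a sequence of arbitrary choices $e_j\in A_j$, with $S_j$ and $A_j$ as in Algorithm~\ref{alg}, continued until nothing can be added. It has $r\le k$ steps and ends at $S=S_{r+1}$, with $A_{r+1}=\emptyset$. For a given run, define
\[
m_j=\max_{e\in A_j}F_{S_j}(e),\qquad W=\sum_{j=1}^r m_j,\qquad \mu_j=m_j+\frac{m_1}{k},
\]
where an empty maximum is $0$. We assume $m_1>0$, since otherwise every feasible set has value $0$.

For the exact greedy algorithm, $W=F(S)$. The first observation is that the classical guarantees hold for $W$ even when the choices are poor.

\begin{theorem}\label{thm:run}
Every run satisfies (1) $W\ge(1-1/\eu)F(S^*)$ under a cardinality constraint, and (2) $W\ge F(S^*)/(1+p)$ under a $p$-system constraint.
\end{theorem}

It remains to show that the algorithm collects most of $W$. We measure the error at step $j$ against $\mu_j$. The term $m_1/k$ keeps this scale from becoming too small, and adds at most $m_1\le W$ over the whole run.

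\begin{theorem}\label{thm:sample}
Let $\eps,\delta\in(0,1)$ and $\gamma>0$. Suppose that at every step $j$ of every run,
\begin{equation}\tag{$*$}\label{eq:star}
f^i(e)\le\gamma\,p_i\,\mu_j\qquad\text{for all } i\in[N] \text{ and } e\in A_j.
\end{equation}
If $\alpha\ge48\gamma\eps^{-2}\ln(2nk/\delta)$, then the run of Algorithm~\ref{alg} satisfies $F(S)\ge(1-\eps)W$ with probability at least $1-\delta$.
\end{theorem}

These two statements yield the main theorem. Below, w.h.p.\ means with probability at least $1-n^{-b}$, for any constant $b$ fixed in advance.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1)$, let $F$ have curvature at most $c\in[0,1]$, and let $\kappa=\min\{k,1/(1-c)\}$. With weighted sampling and a suitable $\alpha=\Theta(\kappa\eps^{-2}\log n)$, Algorithm~\ref{alg} returns w.h.p.
\begin{enumerate}
\item a $(1-1/\eu-\eps)$-approximation under a cardinality constraint;
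\item a $\frac{1-\eps}{1+p}$-approximation under a $p$-system constraint.
\end{enumerate}
It makes $O(nN)$ oracle calls in preprocessing and an expected $O(\kappa kn^2\eps^{-2}\log n)$ calls afterwards.
\end{theorem}

The bound $\kappa\le1/(1-c)$ gives item~1 of Theorem~4 of \citet{Sch24}. The bound $\kappa\le k$ gives item~2, without its factor $p$.

\subsection{Related work}
\paragraph{Approximate oracles}
Greedy with relative errors was analyzed by \citet{GS07} and \citet{CCPV11}, and with additive errors by \citet{SG08} and \citet{Sch24}. The ingredients of Theorem~\ref{thm:run} are classical. Part~(1) uses the recurrence of \citet{NWF78}, and is a rearrangement of Streeter and Golovin's bound, in which the errors of the individual steps are subtracted from $(1-1/\eu)F(S^*)$. Part~(2) counts the elements of $S^*$ blocked by a prefix of the run, as in \citet{Jen76}, \citet{KH78} and \citet{FNW78}.

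\paragraph{Sampled marginal gains}
\citet{BV14} estimate marginal gains up to a combined relative and additive error, with the additive part tied to the largest singleton value divided by the rank. \citet{CXC23} use such combined errors for noisy oracles. The scale $\mu_j$ is of the same kind. Our contribution is to compare both the optimum and the total error with $W$, which merges the cases of the original analysis and removes $p$. We know of no earlier proof of the mini-batch theorem other than the original one. Appendix~\ref{app} discusses a step of that proof that needs repair.

\paragraph{Sparsifiers}
Alternatively, one can draw a single sample that approximates $F$ on all relevant sets \citep{RY22,KK24}. Size $\widetilde O(n/\eps^2)$ is achievable for monotone summands \citep{KPS24}. Size $O(nk\eps^{-2}\log n)$ is achievable for general non-negative submodular summands on sets of size at most $k$ \citep{BCCHZ26}. These last two results rest on chaining arguments and on more elaborate sampling probabilities, and we do not use them.

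\section{Analysis of the mini-batch greedy algorithm}\label{sec:analysis}
We begin with the deterministic part.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:run}}]
Let $W_j=\sum_{\ell<j}m_\ell$. Step $\ell$ gains at most $m_\ell$, so $F(S_j)\le W_j$. By monotonicity and submodularity, for every $j\le r+1$,
\begin{equation}\label{eq:opt}
F(S^*)\le F(S_j\cup S^*)\le W_j+\sum_{e\in S^*}F_{S_j}(e).
\end{equation}

(1) Here $r=k$, and the sum in \eqref{eq:opt} is at most $km_j$. Since $W_{j+1}=W_j+m_j$, we get $F(S^*)-W_{j+1}\le(1-1/k)(F(S^*)-W_j)$. After $k$ steps, $F(S^*)-W\le(1-1/k)^kF(S^*)\le F(S^*)/\eu$.

(2) Fix $t\ge0$, and let $j$ be the first index with $m_j\le t$. It exists because $m_{r+1}=0$. Every $e\in A_j$ has $F_S(e)\le F_{S_j}(e)\le t$. Moreover, $S_j$ is a maximal feasible subset of $E\setminus A_j$, by the definition of $A_j$. Hence
\[
|\{e\in S^*:F_S(e)>t\}|\;\le\;|S^*\setminus A_j|\;\le\;p|S_j|\;=\;p(j-1)\;\le\;p\,|\{\ell:m_\ell>t\}|.
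\]
Integrating the two ends over $t\ge0$ gives $\sum_{e\in S^*}F_S(e)\le pW$. Now \eqref{eq:opt} with $j=r+1$ gives $F(S^*)\le(1+p)W$.
\end{proof}

The only outside result needed for the main theorem is the following standard bound.

\begin{theorem}[Chernoff bound]\label{thm:chernoff}
Let $X$ be a sum of independent random variables with values in $[0,a]$, where $a>0$. For $\mu\ge\E X$ and $\eta\in(0,1]$, we have $\Prb[|X-\E X|>\eta\mu]\le2\exp(-\eta^2\mu/(3a))$.
\end{theorem}

This is Bernstein's inequality \citep[Chapter~2]{BLM13}, $\Prb[|X-\E X|>t]\le2\exp(-t^2/(2\operatorname{Var}X+2at/3))$, with $t=\eta\mu$ and $\operatorname{Var}X\le a\mu$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sample}}]
Condition on the history before step $j$, which fixes $S_j$, $A_j$ and $\mu_j$, and let $e\in A_j$. Consider the terms of $\hat F^j_{S_j}(e)=\sum_iw_if^i_{S_j}(e)$. A term with $\alpha_i=1$ has no error. Neither does a term with $p_i=0$, since then $f^i(e)=0$ by \eqref{eq:star}. The other terms are independent and unbiased, their means add up to at most $F_{S_j}(e)\le\mu_j$, and
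\[
0\le w_if^i_{S_j}(e)\le\frac{f^i(e)}{\alpha p_i}\le\frac{\gamma\mu_j}{\alpha}.
\]
The Chernoff bound therefore gives
\[
\Prb\Big[\,|\hat F^j_{S_j}(e)-F_{S_j}(e)|>\tfrac\eps4\mu_j\Big]\le2\exp\Big(-\frac{\eps^2\alpha}{48\gamma}\Big)\le\frac{\delta}{nk}.
\]
By a union bound over the at most $nk$ pairs $(j,e)$, with probability at least $1-\delta$ none of these deviations occurs. Since $e_j$ has the largest estimate, its true gain is then at least $m_j-\frac\eps2\mu_j$. Summing over the steps,
\[
F(S)\ge W-\frac\eps2\sum_{j=1}^r\mu_j\ge W-\frac\eps2(W+m_1)\ge(1-\eps)W.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let $e\in A_j$. The singleton $\{e\}$ is feasible, so $F(e)\le m_1\le k\mu_j$. Also $(1-c)F(e)\le F_{S_j}(e)\le\mu_j$. Thus
\begin{equation}\label{eq:single}
F(e)\le\kappa\mu_j.
\end{equation}
The definition of $p_i$ gives $f^i(e)\le p_iF(e)$, so \eqref{eq:star} holds with $\gamma=\kappa$. Theorem~\ref{thm:sample} with $\delta=n^{-b}$, followed by Theorem~\ref{thm:run}, gives both ratios.

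The $p_i$ are computed from the $nN$ values $f^i(e)$. Bounding a maximum by a sum,
\[
\sum_ip_i\le\sum_{e:F(e)>0}\ \sum_i\frac{f^i(e)}{F(e)}\le n.
\]
Each of the at most $k$ steps samples at most $\alpha\sum_ip_i$ summands in expectation, and evaluates each on at most $n+1$ sets. The expected total is $O(\alpha kn^2)$.
\end{proof}

\section{Smoothed analysis}\label{sec:smoothed}
For uniform sampling we only have to check \eqref{eq:star} again. As in \citet{Sch24}, the models are used just to show that smoothed elements have large value. For completeness we prove this, using the coloring and H\"older argument of \citet{Jan04}.

\begin{lemma}\label{lem:smooth}
W.h.p., every smoothed element $e$ has $F(e)\ge N\phi/2$.
\end{lemma}
\begin{proof}
Properly color the dependency graph of $e$ with $D=d+1$ colors, and let $X_\ell$ be the sum of the $f^i(e)$ of color $\ell$. We use H\"older's inequality, then independence within each color, and then $\exp(-x)\le1-5x/8$ on $[0,1]$:
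\[
\E\exp\Big(-\frac{F(e)}D\Big)\le\prod_{\ell=1}^D\big(\E\exp(-X_\ell)\big)^{1/D}=\prod_{i=1}^N\big(\E\exp(-f^i(e))\big)^{1/D}\le\exp\Big(-\frac{5N\phi}{8D}\Big).
\]
By Markov's inequality, $\Prb[F(e)<N\phi/2]\le\exp(-N\phi/(8D))$. The assumption on $N$ allows a union bound over the elements.
\end{proof}

\begin{theorem}\label{thm:uniform}
With uniform sampling, no preprocessing and a suitable $\alpha$, Algorithm~\ref{alg} achieves both ratios of Theorem~\ref{thm:main} w.h.p. The expected number of oracle calls is $O\big(\frac{\kappa kn\log n}{\eps^2\phi}\big)$ under Model~1 and $O\big(\frac{k^2n\log n}{\eps^2\phi}\big)$ under Model~2.
\end{theorem}
\begin{proof}
Fix an input for which the conclusion of Lemma~\ref{lem:smooth} holds. Since $p_i=1/N$, for every $e\in A_j$ and every smoothed $e'$,
\[
f^i(e)\le1\le\frac2\phi\,p_i\,F(e').
\]
Under Model~1, take $e'=e$. Then \eqref{eq:single} gives \eqref{eq:star} with $\gamma=2\kappa/\phi$. Under Model~2, take $e'=e^*$. Then $F(e^*)\le m_1\le k\mu_j$ gives \eqref{eq:star} with $\gamma=2k/\phi$. Theorems~\ref{thm:sample} and~\ref{thm:run} give the ratios with $\alpha=\Theta(\gamma\eps^{-2}\log n)$. As $\sum_ip_i=1$, the expected number of calls is at most $\alpha k(n+1)$.
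\end{proof}

\paragraph{Uniform sparsifiers}
\citet{Sch24} also shows that under Model~1 a single uniform sample is a sparsifier. This too follows from Lemma~\ref{lem:smooth}. We may assume $\alpha<N$, as otherwise the sample is exact. If $1\le|T|\le k$, then $F(T)\ge N\phi/2$ and $w_if^i(T)\le kN/\alpha$. By Theorem~\ref{thm:chernoff}, $\sum_iw_if^i(T)$ lies in $(1\pm\eps)F(T)$ except with probability $2\exp(-\eps^2\alpha\phi/(6k))$. There are at most $n^k$ such sets, so expected size $\alpha=O(k^2\eps^{-2}\phi^{-1}\log n)$ suffices, matching the original bound.

\paragraph{Discussion}
The original analysis measures additive errors against $F(S^*)$. This can be $1+p$ times the guaranteed value, so the errors must be made $p$ times smaller. Here they are measured against $W$, and the output is compared with $W$ directly. The sampling argument thus never uses the approximation ratio. For any other family closed under subsets, a lower bound on $W$ over all runs gives a mini-batch guarantee with the same batch size.

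\appendix
\section{Additive approximate oracles}\label{app}
Nothing above depends on this appendix. It explains why we do not reprove one intermediate claim of \citet{Sch24}. Theorem~3(2) there asserts that with $\alpha=\Theta(\gamma\eps^{-2}\log n)$, w.h.p.\ every estimate has additive error at most $(\eps/\gamma)F(S^*)$. This fails already for $\gamma=k$, the value used for a cardinality constraint.

Fix $\eps$ and any constant $C>0$. Let $n=2k$, $\alpha=\lceil Ck\eps^{-2}\ln n\rceil$ and $N=2\alpha$, and let $f^i(T)=\min\{1,|T|\}$ for all $i$. Then $p_i=1/N$, $\alpha_i=1/2$ and $F(S^*)=F(e)=N$. The first estimate of $F(e)$ is $2B$, where $B\sim\mathrm{Bin}(N,1/2)$. The claim would require
\[
|B-N/2|\le\frac{\eps N}{2k}=O(\log k).
\]
Each value of $B$ has probability $O(N^{-1/2})$. This event therefore has probability $O(\sqrt{(\log k)/k})$, which tends to $0$.

What the original argument establishes is that each estimate has \emph{either} a small relative error \emph{or} a small additive error. It can be repaired by carrying both kinds of error through the greedy analyses. The final theorem is unaffected, as Theorem~\ref{thm:main} shows.

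\end{document}
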